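\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{slemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Zt}{\tilde Z}
\newcommand{\Wt}{\tilde W}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bW}{\mathbf W}
\newcommand{\pool}{\mathcal P}

\title{The Price of Unknown Style: A Sharp Pool-Size Threshold\\ for Proxy Learning in Gaussian Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal causal inference can obtain its two proxies from high-dimensional records by running canonical correlation analysis (CCA) on an unlabeled pool. We determine how large the pool must be, and what is lost by compressing the records without looking at treatment or outcome. We work in the Gaussian linear factor model with a fixed number $k$ of factors, distinct canonical correlations, record dimensions $p\asymp q\to\infty$, a pool of size $m=O(p)$, and worst-case noise covariances. With $\rho_k$ the weakest canonical correlation, the threshold is $(m-p)_+(m-q)_+\rho_k^4=pq$. Strictly above it, the minimax rate for a linear treatment effect from $n$ labeled units is $n^{-1/2}$. Strictly below it, the rate is $\min\{1,n^{-1/2}+\sqrt p/n\}$ if $m+n$ exceeds $\max(p,q)$ by a constant factor, and consistency is impossible if $m+n\le\max(p,q)-k$. For pools that exceed both dimensions by a constant factor, with no factor exactly at its threshold, we also settle the role of label-free compression. If $n=o(m)$, no estimator that reads the raw records beats the efficiency bound of the CCA proxies. If $n=o(\sqrt m)$, those proxies asymptotically match every analysis of the raw records under bounded loss, for any type of treatment and outcome. Below the threshold, however, any fixed number of label-free linear proxies needs order $p$ labeled units, whereas an estimator that we construct needs only $n\gg\sqrt p$.
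\end{abstract}

\section{Introduction}

Proximal causal inference \citep{miao2018,cui2024} adjusts for an unmeasured confounder through a treatment-side and an outcome-side proxy. \citet{hong2026} propose to learn both from records such as clinical notes and waveforms. Their Contrastive Proxy Forests (CPF) fit ridge CCA on an unlabeled pool, keep a few canonical variates, and reuse them in every later analysis. Variation specific to one record, which they call \emph{style}, may have any covariance. For a linear factor model they prove that population CCA is the best linear compression for proximal two-stage least squares (2SLS), even among compressions chosen with labels.

That theorem holds the dimension fixed, so the pool eventually reveals the canonical directions. Applications are far from this limit. The MIMIC-IV analysis of \citet{hong2026} has records with 2{,}768 and 1{,}264 columns and a pool of 6{,}000 patients, and at such ratios sample CCA is inconsistent \citep{bg}. Two questions follow. How much unlabeled data is needed before a small labeled sample suffices? And could another learner, or an estimator that uses the labels and the raw records together, do better?

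Our answers rest on one construction. Take white records, and shrink the variance along the shared directions by the factor $1-p/m$ in the first record and $1-q/m$ in the second. If those directions are uniformly random, their posterior given the pool is governed by the same matrix pencil that defines sample CCA. An integration by parts then shows that, outside the leading sample canonical directions, the posterior is spread out as evenly as a random unit vector, up to constants. Nearly all of our lower bounds come from this fact.

The contributions are as follows. They concern the Gaussian factor model and the asymptotic regime of Section~\ref{sec:setup}, and they are worst-case over style.
\begin{itemize}
\item \textbf{The label budget.} We find the minimax rate for a linear treatment effect as a function of both sample sizes, outside two critical windows (Theorem~\ref{thm:rates} and Table~\ref{tab:phases}). When the pool falls below an explicit size, the number of labeled units needed jumps from dimension-free to order $\sqrt p$.
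\item \textbf{Where label-free learning fails.} If the pool is below that size but larger than both dimensions, $d$ label-free linear proxies per record need order $p/d$ labeled units, whichever rule chooses them (Theorem~\ref{thm:gap}).
\item \textbf{Where it loses nothing.} For pools larger than both dimensions and $n=o(m)$, the efficiency bound of the CCA proxies binds every estimator of every smooth functional (Theorem~\ref{thm:eff}). For $n=o(\sqrt m)$ the proxies can replace the raw data in every decision problem with bounded loss (Theorem~\ref{thm:all}). Neither result assumes a linear model for treatment or outcome.
\end{itemize}

\begin{table}[t]
\centering
\caption{Labeled units needed for uniformly consistent estimation of a linear effect, shown for $p=q$ (Theorem~\ref{thm:rates}). Inequalities on $m/p$ are strict in the limit.}
\label{tab:phases}
\begin{tabular}{lll}
\toprule
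Pool size & Labeled units & Attained by\\
\midrule
$m/p>1+\rho_k^{-2}$ & $n\to\infty$, arbitrarily slowly & CCA proxies and 2SLS\\
$1<m/p<1+\rho_k^{-2}$ & $n/\sqrt p\to\infty$ & moment chains\\
$m/p<1$ & threshold at $n=(1+o(1))(p-m)$ & moment chains\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

\textbf{Proximal inference with many proxies.} \citet{deaner2021} exploits the low-rank structure of linear models with many proxy controls. The efficiency theorem of \citet{hong2026} compares linear compressions inside 2SLS at fixed dimension. Theorems~\ref{thm:eff} and~\ref{thm:all} compare CCA with all procedures, in a regime where the pool never reveals the canonical directions. Theorem~\ref{thm:gap} shows that the equivalence of label-free and supervised learning can fail in that regime.

\textbf{High-dimensional CCA.} \citet{bhpz} located the threshold at which a sample canonical correlation separates from the bulk. \citet{bg} computed the limiting angles of the canonical variates; see also \citet{pu2026}. We import these results, which describe one estimator. Our threshold is numerically theirs, and what we add is that it binds every causal estimator. \citet{jo2020} derive power envelopes for invariant tests. \citet{du2026} find a lower information-theoretic threshold when both views are known to be white, and a recent preprint \citep{ridge2026} obtains Bayes and minimax limits with that threshold, attained by ridge CCA. These papers study recovery or detection of the shared directions, without a labeled sample.

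\textbf{Proof ideas.} Our least favorable style is modeled on the priors of \citet{ks1965}, who perturbed the precision matrix by a random low-rank term to show that invariant tests are Bayes. Truncated second moments are standard for spiked models \citep{perry2018}. The rate $\sqrt p/n$ is familiar from the estimation of explained variance in regression, as is its breakdown when the covariance is unknown and samples are fewer than dimensions \citep{vg2018,kv2018}. Our upper bound below the threshold borrows from \citet{kv2018} the use of unbiased chains of sample moments combined through a polynomial.

\section{Problem setup}\label{sec:setup}

A unit has a confounder $L\sim N(0,I_k)$, labels $(A,Y)$, and two records
\[
Z=\Lambda_zL+\varepsilon_z\in\R^p,\qquad W=\Lambda_wL+\varepsilon_w\in\R^q .
\]
The noises are centered Gaussian with arbitrary positive-definite covariances, and are independent of each other and of $(L,A,Y)$. This is the Gaussian case of the factor model of \citet{hong2026}, with covariates suppressed. Unless stated otherwise, $A$ and $Y$ take values in any standard Borel spaces and depend on $L$ in any way. We observe a pool $\pool$ of $m$ pairs $(Z,W)$ and an independent analysis sample of $n$ units $(Z,W,A,Y)$.

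\textbf{Style and core.} Let $1>\rho_1>\dots>\rho_k>0$ be the canonical correlations of $(Z,W)$, and let $\xi,\zeta\sim N(0,I_k)$ be the canonical variates, so that $\E\xi\zeta^\top=\diag(\rho)$. Completing them to white coordinates gives
\[
Z=S_z(\xi,g_z),\qquad W=S_w(\zeta,g_w).
\]
Here $S_z,S_w$ are invertible matrices, and $g_z,g_w$ are standard Gaussian, independent of each other and of $(\xi,\zeta,L,A,Y)$. We call $S=(S_z,S_w)$ the \emph{style}, and the law $\mu$ of $(\xi,\zeta,L,A,Y)$ the \emph{core}. Any core can be combined with any style. Causal estimands depend only on the core.

\textbf{Regime.} The numbers $k,\rho_1,\dots,\rho_k$ are fixed and may be known. The dimensions grow with $p\asymp q$, and $m/p$ and $m/q$ have finite limits. Put
\[
\nu_z=\lim(m/p-1)_+,\qquad \nu_w=\lim(m/q-1)_+,\qquad \Delta_j=\nu_z\nu_w\rho_j^4 .
\]
We assume throughout that no $\Delta_j$ equals $1$. Factor $j$ is \emph{visible} if $\Delta_j>1$, and $r$ is the number of visible factors.

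\textbf{Linear cores.} Fix $B\ge8$. A core is \emph{linear} if $A$ and $Y$ are real and
\[
\E[Y\mid A,L]=c_0+\tau A+\beta^\top L,\qquad \E A^4,\ \E Y^4\le B,\qquad \Var A-|\kappa_A|^2\ge1/B,
\]
where $\kappa_A=\Cov(L,A)$. Under latent ignorability $\tau$ is the treatment effect. With $\kappa_Y=\Cov(L,Y)$,
\begin{equation}\label{eq:tau}
\tau=\frac{\Cov(A,Y)-\kappa_A^\top\kappa_Y}{\Var A-\kappa_A^\top\kappa_A},\qquad |\tau|\le B .
\end{equation}
We call $a_n$ the \emph{minimax rate} if two things hold. Some estimator has error $O_P(a_n)$ uniformly over styles and linear cores. And for some $c>0$, every estimator eventually has $\sup P(|\hat\tau-\tau|\ge ca_n)\ge c$ over the same class.

\section{Method: CCA proxies and moment chains}\label{sec:method}

\textbf{CCA proxies.} Let $\bZ,\bW$ be the pool matrices and $\hat\rho_j$ their sample canonical correlations, computed without a ridge. Let $(\hat a_j,\hat b_j)$ be the canonical directions, scaled to unit second moment on the pool. Multiply each pair by an independent random sign, and regard these signs as part of $\pool$. The proxies of an analysis unit are $\Zt_j=\hat a_j^\top Z$ and $\Wt_j=\hat b_j^\top W$ for $j\le r$. Because CCA is equivariant, the joint law of the proxies and labels does not depend on the style.

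\textbf{Moment chains.} When a factor is not visible, we estimate the two inner products in \eqref{eq:tau} without compressing the records. Let $N=m+n$, and fix $\delta>0$ with $(1-2\delta)N\ge(1+\delta)\max(p,q)$.
\begin{enumerate}
\item Reserve two folds of $\lfloor\delta n/2\rfloor$ labeled units and $4k-1$ further folds of $\lfloor\delta N/4k\rfloor$ units of either kind. Whiten each record by its sample covariance on the remaining units.
\item In the whitened coordinates let $\Omega=\E ZW^\top$, $c_z=\E ZY$ and $c_w=\E WA$. For $0\le l\le2k-1$, estimate $m_l=c_z^\top(\Omega\Omega^\top)^l\Omega c_w$ by $\hat m_l$, in which each of the $2l+3$ factors is replaced by a sample mean from its own fold.
\item Choose real weights $\hat w_i$ and nodes $\hat x_i\in[\rho_k^2/K^2,K^2]$, $i\le k$, that minimize $\max_l|\hat m_l-\sum_i\hat w_i\hat x_i^{\,l}|$ to within $1/n$. Here $K$ is a large constant depending only on $\delta$. Estimate $\kappa_A^\top\kappa_Y$ by $\sum_i\hat w_i/\hat x_i$.
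\item Repeat with $A$ in place of $Y$. Substitute into \eqref{eq:tau} together with the sample moments of $(A,Y)$. Raise the denominator to $1/B$ if it is smaller, and clip the ratio to $[-B,B]$.
\end{enumerate}
Any fixed positive lower bound can replace $\rho_k$ in step 3.

\section{Theory}

Theorems~\ref{thm:rates} and~\ref{thm:gap} concern rates for linear cores. Theorems~\ref{thm:eff} and~\ref{thm:all} concern exact optimality for general cores. Complete proofs are in Appendix~\ref{app}.

\subsection{The pool size sets the label budget}

\begin{theorem}[Three phases]\label{thm:rates}
Let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\Delta_k>1$, the minimax rate is $n^{-1/2}$. Proximal 2SLS on the CCA proxies attains it.
\item[(b)] If $\Delta_k<1$ and $\liminf(m+n)/\max(p,q)>1$, the minimax rate is $\min\{1,\ n^{-1/2}+\sqrt p/n\}$. Moment chains attain it.
\item[(c)] If $m+n\le\max(p,q)-k$, the minimax rate is $1$.
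\end{enumerate}
The lower bounds in (a) and (b) remain valid when the treatment is required to be binary.
\end{theorem}

The boundary between (a) and (b) is the pool size
\[
m^\ast=\frac{p+q}2+\sqrt{\frac{(p-q)^2}4+\frac{pq}{\rho_k^4}} .
\]
Between $\max(p,q)$ and $m^\ast$, more unlabeled data does not change the rate. In that range the labels must take part in the search for the confounder.

\begin{theorem}[Failure of label-free compression below the threshold]\label{thm:gap}
Assume $\nu_z,\nu_w>0$ and $\Delta_k<1$. Let any rule choose, from the pool, $d$ linear functions of each record. If $nd=o(p)$, then no estimator based on the pool, these proxies and the labels is consistent for $\tau$ uniformly over styles and linear cores.
\end{theorem}

For example, take $n=p^{3/4}$ and fixed $d$. Every such pipeline is inconsistent, while moment chains have error $O_P(p^{-1/4})$.

\subsection{CCA proxies keep all first-order information}

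Assume $\nu_z,\nu_w>0$. For $j\le r$ define \emph{reliabilities} $\omega_{zj},\omega_{wj}\in(0,1)$ by
\begin{equation}\label{eq:omega}
\frac{\omega_{zj}}{1-\omega_{zj}}=\frac{\Delta_j-1}{(1-\rho_j^2)(1+\nu_w\rho_j^2)},\qquad
\frac{\omega_{wj}}{1-\omega_{wj}}=\frac{\Delta_j-1}{(1-\rho_j^2)(1+\nu_z\rho_j^2)} .
\end{equation}
The \emph{ideal experiment} observes $(Z^\circ,W^\circ,A,Y)$, where for $j\le r$
\[
Z_j^\circ=\sqrt{\omega_{zj}}\,\xi_j+\sqrt{1-\omega_{zj}}\,N_j,\qquad W_j^\circ=\sqrt{\omega_{wj}}\,\zeta_j+\sqrt{1-\omega_{wj}}\,N_j'
\]
with independent standard Gaussian noises. It has fixed dimension and involves no style. A path of cores $(\mu_t)$, for $t$ near $0$, is \emph{regular} if $\Cov(L,(\xi,\zeta))$ is continuously differentiable in $t$ and the root density of $(L,A,Y)$ is continuously differentiable in $L^2$.

\begin{theorem}[Efficiency among all estimators]\label{thm:eff}
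Assume $\nu_z,\nu_w>0$, $n\to\infty$ and $n=o(m)$.
\begin{enumerate}
\item[(a)] \emph{CCA delivers the ideal experiment.} There are deterministic reliabilities $\omega^{(m)}\to\omega$ with the following property. After a deterministic rescaling, and a change of sign of each pair that depends on the pool and the style, the CCA proxies and labels of the analysis sample are within $o(1)$ in total variation of $n$ independent draws from the ideal experiment with reliabilities $\omega^{(m)}$. This holds uniformly over styles and cores.
\item[(b)] \emph{The raw data deliver no more.} Let $(\mu_t)$ be a regular path, $I^\circ$ the Fisher information at $t=0$ of one draw from the ideal experiment, and $\psi$ a continuously differentiable function. For every estimator $\hat\psi$ based on the pool and the raw analysis sample, and every $h>0$,
\[
\liminf\ \sup_{|t|\le h/\sqrt n}\ \sup_S\ n\,\E_{S,\mu_t}\big(\hat\psi-\psi(t)\big)^2\ \ge\ \frac{\psi'(0)^2}{I^\circ+\pi^2/h^2} .
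\]
\end{enumerate}
\end{theorem}

The signs in (a) do not matter for a causal estimand, since reversing $(\xi_j,\zeta_j)$ leaves the law of $(L,A,Y)$ unchanged. Letting $h\to\infty$ in (b) and taking the supremum over regular paths gives the efficiency bound of the ideal experiment. Factors that are not visible contribute nothing to it. This agrees with Theorem~\ref{thm:rates}(b), where such factors are learned at a rate slower than $n^{-1/2}$.

For a smaller analysis sample the comparison is global and needs no smoothness. Let $\mathcal R(\phi;S,\mu)$ be the risk of a possibly randomized procedure $\phi$, under a loss in $[0,1]$ that depends on the action and the core.

\begin{theorem}[One label-free fit for every analysis]\label{thm:all}
Assume $\nu_z,\nu_w>0$ and $n=o(\sqrt m)$, and fix $v_0>0$. For every procedure $\phi$ based on the pool and the raw analysis sample, there is a procedure $\tilde\phi$ based only on $(\Zt_i,\Wt_i,A_i,Y_i)_{i\le n}$ such that
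\[
\sup_S\mathcal R(\tilde\phi;S,\mu)\le\sup_S\mathcal R(\phi;S,\mu)+o(1).
\]
The remainder is uniform over $\phi$, losses, and cores with $\Var(L\mid\xi,\zeta)\succeq v_0I$.
\end{theorem}

The competitor $\phi$ may contain any nonlinear or supervised representation learner. The exponent $1/2$ cannot be raised. If $r<k$ and $\sqrt m\ll n\ll m$, the raw data allow consistent estimation of $\tau$ and the proxies do not, by Theorems~\ref{thm:rates}(b) and~\ref{thm:gap}.

\subsection{A nearly white style is least favorable}

Assume $\nu_z,\nu_w>0$. Write $\gamma_z=p/m$, $\gamma_w=q/m$ and $\bar\gamma=1-\gamma$. Let $U\in\R^{p\times k}$ and $V\in\R^{q\times k}$ be independent and uniform among matrices with orthonormal columns. Given $\theta=(U,V)$, generate every unit by
\begin{equation}\label{eq:prior}
Z=\sqrt{\bar\gamma_z}\,U\xi+(I-UU^\top)g,\qquad W=\sqrt{\bar\gamma_w}\,V\zeta+(I-VV^\top)g',
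\end{equation}
with $g,g'$ standard Gaussian. This is a prior on styles, and it does not depend on the core.

Let the columns of $\Gamma$ be an orthonormal basis, chosen from the pool, of the orthogonal complement of $\{(\hat a_j,0),(0,\hat b_j):j\le r\}$ in $\R^{p+q}$. Then $D=\Gamma^\top(Z,W)$ holds the coordinates that CCA discards, and $X_\theta=\Gamma^\top\diag(U,V)$ is the part of the shared directions that it misses. For two parameters, let $s=\lVert X_\theta^\top X_{\theta'}\rVert$ be their overlap.

\begin{lemma}[The missed directions are delocalized]\label{lem:key}
Under \eqref{eq:prior}, for each $\eta>0$ there is $c>0$ such that, for large $m$ and with probability at least $1-\eta$, the pool satisfies
\[
\sup_{|t|\le1}\E\big[e^{cm|X_\theta^\top t|^2}\mid\pool\big]\le2,\qquad \E\big[e^{cms^2}\mid\pool\big]\le2 .
\]
Here $\theta,\theta'$ are independent draws from the posterior given $\pool$.
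\end{lemma}

Integration by parts on the sphere of $\R^p$ produces a curvature term of size $p$. The shrinkage $\bar\gamma_z$ makes the radial derivative of the log-likelihood cancel that term, up to fluctuations of order $\sqrt m$. What remains is the CCA pencil, which is invertible away from the visible factors.

\section{Discussion}

In this model the canonical variates of the pool are an optimal label-free summary against unknown style, although they estimate the population directions inconsistently. Whether the summary is useful depends on the sign of $m-m^\ast$. At the MIMIC-IV dimensions quoted in the introduction, the threshold corresponds to $\rho\approx0.69$. At the synthetic dimensions of \citet{hong2026}, $p=2{,}103$, $q=112$ and $m=10{,}000$, it corresponds to $\rho\approx0.23$. These figures are asymptotic and worst-case. They indicate that recovering a weaker factor from the pool must draw on further structure, such as sparsity or a style that favors a ridge. A bound on the condition number is not enough if it admits \eqref{eq:prior}, whose records have condition numbers $1/\bar\gamma_z$ and $1/\bar\gamma_w$.

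\textbf{Limitations.} The records are Gaussian, $k$ is fixed, the canonical correlations are distinct, and the exclusion restrictions are assumed. The lower bounds pass to any larger model, but we do not extend the upper bounds. We do not treat the critical case $\Delta_j=1$, the window between parts (b) and (c) of Theorem~\ref{thm:rates}, or exact constants when $n\asymp m$. Part (c) uses a real-valued treatment and ill-conditioned styles, and Theorem~\ref{thm:gap} covers linear proxies only. Moment chains are designed to establish a rate, and we report no experiments.

\appendix
\section{Complete proofs}\label{app}

\subsection{Conventions and imported results}

Constants $c,C$ do not depend on $m,n,p,q$ and may change between lines. We write $|\cdot|$ for the Euclidean norm, $\lVert\cdot\rVert$ for the operator norm, and $\MI$ for mutual information. Define
\[
\Phi(x)=(\gamma_z+\bar\gamma_zx)(\gamma_w+\bar\gamma_wx)/x .
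\]
In limit statements the $\gamma$'s stand for their limits. If $\nu_z,\nu_w>0$, then $\Phi(1)=1$, and $\Phi$ decreases strictly on $(0,x_c]$ and increases strictly on $[x_c,\infty)$, where $x_c=(\nu_z\nu_w)^{-1/2}$. Factor $j$ is visible exactly when $\rho_j^2>x_c$.

\paragraph{Results taken as given.} Theorem numbers refer to the arXiv versions, and limits are in probability.
\begin{description}
\item[(R1)] \citep[Theorem 1.8]{bhpz}. If $\nu_z\nu_w>1$, then $\hat\rho_j^2\to\Phi(\rho_j^2)$ for $j\le r$, and $\hat\rho_{r+1}^2\to\Phi(x_c)$.
\item[(R2)] \citep[Theorems 2.5 and 3.4]{bg}. For $j\le r$, the squared sine of the angle in $\R^m$ between $\bZ\hat a_j$ and the vector of pool values of $\xi_j$ tends to
\[
\mathfrak s_{zj}=\frac{(1-\rho_j^2)\,\nu_z\,(1+\nu_w\rho_j^2)}{(\nu_z\nu_w\rho_j^2-1)(1+\nu_z\rho_j^2)}\in(0,1),
\]
and symmetrically for $W$.
\item[(R3)] The singular values of an $m\times p$ standard Gaussian matrix, $m\ge p$, lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. We also use Bernstein's inequality and the equivalence of sub-Gaussian moment and exponential bounds \citep{vershynin}.
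\item[(R4)] Differentiability in quadratic mean survives any Markov kernel that is free of the parameter, and the new score is the conditional expectation of the old one \citep{ly1988}. The van Trees inequality holds for such families \citep{gs2024}.
\end{description}

\paragraph{A buffer between records and labels.} Let $G=(\xi,\zeta)$ and $\E[L\mid G]=\Upsilon G$. Since $\Var G\succeq(1-\rho_1)I$, we have $\Upsilon\Upsilon^\top\preceq I/(1-\rho_1)$. Suppose $\Var(L\mid G)\succeq v_0I$. Put $T=G+\eta_0N_0$, where $N_0$ is standard Gaussian and $\eta_0^2=v_0(1-\rho_1)/2$. Drawing $L$ from $N(\Upsilon T,\Var(L\mid G)-\eta_0^2\Upsilon\Upsilon^\top)$, and then $(A,Y)$ given $L$, reproduces the core. So the labels can be generated from $T$ alone, and the law of $(Z,W,T)$ does not depend on the core.

\begin{slemma}[Gaussian inner products]\label{lem:gauss}
Let
\[
M=\begin{pmatrix}M_0&F^\top X^\top\\ XF&XHX^\top\end{pmatrix}
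\]
be symmetric with $I+M\succ0$, where $M_0,F,H$ have bounded dimensions and norms and $\lVert X\rVert\le1$. Let $M'$ be another such matrix, and put $e=\lVert X^\top X'\rVert+\lVert M_0\rVert+\lVert M_0'\rVert$. Let $\lambda,\lambda'$ be the densities of $N(0,I+M)$ and $N(0,I+M')$ relative to $N(0,I)$. There is a constant $e_0>0$ such that $\E_{N(0,I)}[\lambda\lambda']\le\exp(Ce)$ whenever $e\le e_0$. If $\lVert M\rVert,\lVert M'\rVert\le1-c$, the bound holds for all $e$.
\end{slemma}

\begin{proof}
For $u\in[0,1]$,
\[
(I+uM)^{-1}+(I+uM')^{-1}-I=(I+uM)^{-1}(I-u^2MM')(I+uM')^{-1}.
\]
If $MM'$ has spectral radius below $1$, this symmetric matrix is invertible for every $u$, so it stays positive definite. The Gaussian integral then gives $\E[\lambda\lambda']=\det(I-MM')^{-1/2}$.

Block multiplication shows that $MM'=\diag(0,XFF'^\top X'^\top)+O(e)$, and all these matrices have bounded rank. The trace and the square of the first term contain the factor $X'^\top X$. Hence $\operatorname{tr}(MM')=O(e)$ and $\lVert(MM')^2\rVert=O(e)$. The boundedly many nonzero eigenvalues are therefore $O(\sqrt e)$ and sum to $O(e)$, so the determinant is $1+O(e)$. Under the last hypothesis the determinant is bounded below, which covers $e>e_0$.
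\end{proof}

\subsection{Lemma 1. The missed directions are delocalized}

\begin{proof}
\emph{The posterior.} Let $u_j,v_j$ be the columns of $U,V$, and let $x_j=(u_j,v_j)$. The pairs $(u_j^\top Z,v_j^\top W)$ are independent, with covariances
\[
\Sigma_j=\begin{pmatrix}\bar\gamma_z&\rho_j\sqrt{\bar\gamma_z\bar\gamma_w}\\ \rho_j\sqrt{\bar\gamma_z\bar\gamma_w}&\bar\gamma_w\end{pmatrix},
\]
and the remaining coordinates are white. Fix $j$ and put $Q=\Sigma_j^{-1}-I$. Its entries are
\[
Q_{11}=\frac{\gamma_z+\bar\gamma_z\rho_j^2}{\bar\gamma_z(1-\rho_j^2)},\qquad Q_{22}=\frac{\gamma_w+\bar\gamma_w\rho_j^2}{\bar\gamma_w(1-\rho_j^2)},\qquad Q_{12}=\frac{-\rho_j}{\sqrt{\bar\gamma_z\bar\gamma_w}(1-\rho_j^2)},
\]
so $Q_{11}Q_{22}=Q_{12}^2\Phi(\rho_j^2)$. Relative to the prior, the posterior density is proportional to $\exp(-\frac12\sum_jx_j^\top\mathcal A_jx_j)$, where
\[
\mathcal A_j=\begin{pmatrix}Q_{11}\bZ^\top\bZ&Q_{12}\bZ^\top\bW\\ Q_{12}\bW^\top\bZ&Q_{22}\bW^\top\bW\end{pmatrix}.
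\]

\emph{Inverting the pencil.} Let $\hat\Theta$ be the block-diagonal matrix whose blocks are full bases of sample canonical directions of the two records. By (R3), $\lVert\hat\Theta\rVert\le C$ with probability tending to one. The matrix $\hat\Theta^\top\mathcal A_j\hat\Theta/m$ is a direct sum of the blocks
\[
\begin{pmatrix}Q_{11}&Q_{12}\hat\rho_i\\ Q_{12}\hat\rho_i&Q_{22}\end{pmatrix},\qquad i\le\min(p,q),
\]
and of $|p-q|$ scalars equal to $Q_{11}$ or $Q_{22}$. Block $i$ has determinant $Q_{12}^2(\Phi(\rho_j^2)-\hat\rho_i^2)$.

For $i>r$ these determinants are bounded below with probability tending to one. If $\nu_z\nu_w>1$, this follows from (R1) and $\rho_j^2\ne x_c$. Otherwise $x_c\ge1$, so $\Phi(\rho_j^2)>\Phi(1)=1\ge\hat\rho_i^2$. For $t\in\col\Gamma$, the vector $\hat\Theta^\top t$ vanishes on the first $r$ blocks. Hence, with probability tending to one,
\begin{equation}\label{eq:inv}
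\text{every }t\in\col\Gamma\text{ with }|t|\le1\text{ equals }\mathcal A_jy\text{ for some }y\text{ with }|y|\le C/m .
\end{equation}

\emph{Integration by parts.} Fix such $t$ and $y=(y_z,y_w)$, and put $\alpha=t^\top x_j$. Given the other columns, $u_j$ ranges over a sphere of dimension $p-k$ with tangent projection $I-UU^\top$. On that sphere the field $(I-UU^\top)y_z$ has divergence $-(p-k)y_z^\top u_j$. The same holds for $v_j$. Let $\Pi=\diag(I-UU^\top,I-VV^\top)$ and let $l\ge2$ be even. Apply the divergence theorem to each field multiplied by $\alpha^{l-1}\exp(-\frac12x_j^\top\mathcal A_jx_j)$, and add the two identities. Since $y^\top\mathcal A_jx_j=\alpha$, we obtain
\begin{equation}\label{eq:stein}
\E[\alpha^l\mid\pool]=(l-1)\,\E[\alpha^{l-2}\,t^\top\Pi y\mid\pool]+\E[\alpha^{l-1}\,y^\top\varrho_j\mid\pool],
\end{equation}
where $\varrho_j=(I-\Pi)\mathcal A_jx_j-\big((p-k)u_j,(q-k)v_j\big)$.

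\emph{The remainder is small.} The vector $\varrho_j$ lies in the span of the $2k$ orthonormal vectors $(u_i,0)$ and $(0,v_i)$. Its coordinate on $(u_i,0)$ is
\[
\sum_{\rm pool}(u_i^\top Z)\big(Q_{11}u_j^\top Z+Q_{12}v_j^\top W\big)-(p-k)1\{i=j\}.
\]
Given $\theta$, the $m$ summands are independent and sub-exponential, with mean $(Q\Sigma_j)_{11}1\{i=j\}=\gamma_z1\{i=j\}$. Because $m\gamma_z=p$, the coordinate has mean $k1\{i=j\}$. The coordinates on $(0,v_i)$ behave in the same way. Bernstein's inequality gives $\E|\varrho_j|^l\le(C\sqrt{lm})^l$ for $2\le l\le m$. By Markov's inequality, outside an event of probability at most $k\sum_{l\ge2}K^{-l}$,
\[
\E[|\varrho_j|^l\mid\pool]\le(KC\sqrt{lm})^l\quad\text{for all }j\le k\text{ and }2\le l\le m .
\]
Choose $K$ so that this probability is below $\eta/2$.

\emph{Conclusion.} Let $a=\E[\alpha^l\mid\pool]^{1/l}$. For even $l\le m$, H\"older's inequality in \eqref{eq:stein} and the bound in \eqref{eq:inv} give $a^2\le Cl/m+Ca\sqrt{l/m}$. Hence $a\le C\sqrt{l/m}$. For $l>m$ the same bound follows from $|\alpha|\le\sqrt2$.

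If $(t_z,t_w)\in\col\Gamma$, then $(t_z,0)$ and $(0,t_w)$ also lie in $\col\Gamma$. So each of the $2k$ entries of $X_\theta^\top t'$, for $|t'|\le1$, has the form of $\alpha$. Given $\theta'$, so does each entry of $X_\theta^\top X_{\theta'}$. All these entries are sub-Gaussian at scale $m^{-1/2}$, which gives both claims.
\end{proof}

\subsection{What CCA keeps and what it discards}

For $j\le r$, let $\sigma_j$ be the sign of $\Cov(\Zt_j,\xi_j)$ for a fresh unit, given the pool and the style.

\begin{slemma}[The kept coordinates]\label{lem:kept}
There are deterministic $\omega^{(m)}\to\omega$, and deterministic scale factors bounded away from $0$ and $\infty$ in modulus, with the following property. Given the pool and the style, the covariance of the rescaled vector $((\sigma_j\Zt_j,\sigma_j\Wt_j)_{j\le r},\xi,\zeta)$ is within $O_P(m^{-1/2})$ of the covariance of $(Z^\circ,W^\circ,\xi,\zeta)$ at reliabilities $\omega^{(m)}$. This holds uniformly over styles.
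\end{slemma}

\begin{proof}
Assume $r\ge1$. By equivariance take $S_z,S_w$ to be identities, so that $\bZ=[\Xi,\mathbf g]$ with $\Xi$ the pool values of $\xi$. Write $\sigma_j\hat a_j=(\alpha_j,c_j)\in\R^k\times\R^{p-k}$, and likewise $\sigma_j\hat b_j=(\alpha_j',c_j')$. Then $\sigma_j\Zt_j=\alpha_j^\top\xi+c_j^\top g_z$.

\emph{From the pool to a fresh unit.} Let $\Xi=OR$ be the QR decomposition, $H=O^\top\mathbf g$, $\mathbf g_\perp=(I-OO^\top)\mathbf g$ and $f_j=\sigma_j\bZ\hat a_j/\sqrt m$. Then
\[
\sqrt m\,f_j=O(R\alpha_j+Hc_j)+\mathbf g_\perp c_j .
\]
Up to sign, the unit vector $f_j$ is determined by $(\Xi,\col\mathbf g_\perp,\bW)$. Given these, $\mathbf g_\perp\mathbf g_\perp^\top$ restricted to its range is a Wishart matrix of dimension $p-k$ with $m-k$ degrees of freedom. Therefore $|c_j|^2=m(1-|O^\top f_j|^2)/\chi^2_{m-p+1}$. The matrix $H$ is independent of $(\Xi,\mathbf g_\perp,\bW)$, so $Hc_j=O_P(1)$. Since $R/\sqrt m\to I$, (R2) gives
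\begin{equation}\label{eq:fresh}
\alpha_j=O^\top f_j+o_P(1),\qquad \alpha_{jj}^2\to1-\mathfrak s_{zj},\qquad |c_j|^2=(1-|\alpha_j|^2)/\bar\gamma_z+o_P(1).
\end{equation}
The outcome side is symmetric.

\emph{Concentration.} Let $\mathcal K$ be the set of pools on which three conditions hold: the singular values of $\bZ/\sqrt m$ and $\bW/\sqrt m$ lie in $[c,C]$; the values $\hat\rho_1,\dots,\hat\rho_{r+1}$ lie in small, fixed, separated neighborhoods of their limits; and $\alpha_{jj}\ge c$ for $j\le r$. Then $P(\mathcal K)\to1$.

Consider two pools in $\mathcal K$ at Frobenius distance $\epsilon\sqrt m$. Their inverse root sample covariances and their whitened cross-covariances differ by at most $C\epsilon$ in operator norm. By the theorem of \citet{wedin}, their pairs $(\hat a_j,\hat b_j)$ differ by at most $C\epsilon$, up to a common sign. For small $\epsilon$, the condition $\alpha_{jj}\ge c$ forces this sign to agree with the normalization by $\sigma_j$. For larger $\epsilon$ the bound is trivial. So $\sigma_j(\hat a_j,\hat b_j)$ is bounded and $Cm^{-1/2}$-Lipschitz on $\mathcal K$.

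The scalars $\alpha_{ji}$ and $c_i^\top c_j$, and their primed versions, therefore extend from $\mathcal K$ to $Cm^{-1/2}$-Lipschitz functions of the pool. By the Gaussian Poincar\'e inequality each equals a deterministic number plus $O_P(m^{-1/2})$.

\emph{Cross terms.} Reversing the pool values of $(\xi_i,\zeta_i)$ preserves the law of the pool. For $j\ne i$ it reverses $\alpha_{ji}$ and $\alpha'_{ji}$, and also $c_i^\top c_j$ and $c_i'^\top c_j'$ when $i\le r$. These scalars are symmetric in law, hence $O_P(m^{-1/2})$.

The deterministic centers of $\alpha_{jj},|c_j|^2,\alpha_{jj}',|c_j'|^2$ now define the scale factors and $\omega^{(m)}$. By \eqref{eq:fresh}, $\omega^{(m)}_{zj}/(1-\omega^{(m)}_{zj})\to\bar\gamma_z(1-\mathfrak s_{zj})/\mathfrak s_{zj}$. This is \eqref{eq:omega}, because $\bar\gamma_z=\nu_z/(1+\nu_z)$ and
\[
1-\mathfrak s_{zj}=\frac{(1+\nu_z)(\Delta_j-1)}{(\nu_z\nu_w\rho_j^2-1)(1+\nu_z\rho_j^2)} .\qedhere
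\]
\end{proof}

From now on the scale factors are absorbed into the proxies. Let $P_\ast$ be the law of $(Z^\circ,W^\circ,T,D)$ under which $(Z^\circ,W^\circ,T)$ is ideal with reliabilities $\omega^{(m)}$ and $D$ is an independent standard Gaussian vector. Its covariance has eigenvalues in $[c,C]$.

\begin{slemma}[The discarded coordinates]\label{lem:disc}
Work under \eqref{eq:prior} with $1\le n=o(\sqrt m)$. Let $\mathcal G$ be a $\sigma$-field that contains the pool and is independent of the $n$ analysis units given $\theta$. Draw $\theta,\theta'$ independently given $\mathcal G$, and suppose that
\begin{equation}\label{eq:hyp}
\E[e^{Cns}\mid\mathcal G]\to1\quad\text{in probability, for every constant }C .
\end{equation}
Then the law of $(\sigma\Zt_i,\sigma\Wt_i,T_i,D_i)_{i\le n}$ given $(\mathcal G,\sigma)$ is within $o_P(1)$ of $P_\ast^{\otimes n}$ in total variation.
\end{slemma}

\begin{proof}
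Choose $\delta_m$ with $m^{-1/2}\ll\delta_m\ll1/n$. Condition on $(\mathcal G,\sigma)$ and on the event that the error in Lemma~\ref{lem:kept} is at most $\delta_m$. That event has conditional probability $1-o_P(1)$. The realized value of $\sigma$ has conditional probability given $\mathcal G$ that is bounded below in probability, since $\sigma$ takes at most $2^k$ values. As $e^{Cns}-1\ge0$, condition \eqref{eq:hyp} persists for two independent draws from the conditioned posterior. Below, $\E_\theta$ and $\E_{\theta,\theta'}$ refer to these draws.

By (R3), we may assume that the linear map from $(Z,W)$ to $(\Zt,\Wt,D)$ and its inverse are bounded. Given $\theta$, the covariance of $(Z,W)$ is $I+\diag(U,V)\,H\,\diag(U,V)^\top$ for a bounded $2k\times2k$ matrix $H$. Also, $\Gamma$ is orthogonal to the kept directions. So after whitening by $P_\ast$, one unit has covariance $I+M$, with $M$ as in Lemma~\ref{lem:gauss}, $X=X_\theta$, $\lVert M_0\rVert\le C\delta_m$, and eigenvalues of $I+M$ in $[c,C]$.

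Let $\lambda_\theta$ be the density of the $n$ units relative to $P_\ast^{\otimes n}$. The corresponding divergence $\KL$ is at most $Cn$, and the mean of $(\log\lambda_\theta)_+$ under $\theta$ is at most $\KL+1$. So for a fixed $K\ge1$, the event $\lambda_\theta>e^{Kn}$ has probability at most $C/K$ under $\theta$. Put $\bar\lambda=\E_\theta[\lambda_\theta1\{\lambda_\theta\le e^{Kn}\}]$. Then $\E_\ast\bar\lambda\ge1-C/K$. Use Lemma~\ref{lem:gauss} when $s\le e_0/2$, and the truncation otherwise:
\[
\E_\ast\bar\lambda^2\le\E_{\theta,\theta'}\big[e^{Cn(s+\delta_m)}\big]+e^{Kn}\,\E_{\theta,\theta'}\big[1\{s>e_0/2\}\big].
\]
The first term tends to $1$. The second tends to $0$ by \eqref{eq:hyp}, because $e^{Kn}1\{s>e_0/2\}\le e^{4Kns/e_0}-1$. Hence $\E_\ast(\bar\lambda-1)^2\le C/K+o_P(1)$, while the truncation removed mass at most $C/K$. Let $K\to\infty$.
\end{proof}

\subsection{Theorem 1. Three phases}

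\begin{proof}[Upper bound in (a)]
Here $r=k$. Given the pool, $\Zt=\tilde\Lambda_zL+\text{noise}$ and $\Wt=\tilde\Lambda_wL+\text{noise}$, with $k\times k$ loadings. By Lemma~\ref{lem:kept}, with probability tending to one the proxies have bounded covariances and $\Cov(\Zt,\Wt)=\tilde\Lambda_z\tilde\Lambda_w^\top$ has a bounded inverse. Then
\[
\Cov(A,\Wt)\Cov(\Zt,\Wt)^{-1}\Cov(\Zt,Y)=\kappa_A^\top\kappa_Y,
\]
and similarly for $\kappa_A^\top\kappa_A$. Proximal 2SLS is \eqref{eq:tau} with these expressions and sample covariances. Each sample covariance has error $O_P(n^{-1/2})$, and the formula is Lipschitz near the true values, uniformly over linear cores.
\end{proof}

\begin{proof}[Upper bound in (b)]
Condition on the whitening units. By (R3), with probability tending to one the whitened records have covariances with eigenvalues in $[1/K,K]$, where $K$ depends only on $\delta$. They still follow a factor model, whose loadings we again call $\Lambda_z,\Lambda_w$. Thus $\Omega=\Lambda_z\Lambda_w^\top$, $c_z=\Lambda_z\kappa_Y$ and $c_w=\Lambda_w\kappa_A$, and the pseudoinverse satisfies $c_w^\top\Omega^+c_z=\kappa_A^\top\kappa_Y$.

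Write the singular value decomposition as $\Omega=\sum_{i\le k}\sqrt{x_i}\,f_if_i'^\top$. The $x_i$ lie in $[\rho_k^2/K^2,K^2]$. With $w_i=\sqrt{x_i}(f_i^\top c_z)(f_i'^\top c_w)$,
\[
m_l=\sum_iw_ix_i^l,\qquad \kappa_A^\top\kappa_Y=\sum_iw_i/x_i .
\]

\emph{Variance of a chain.} The folds are independent, so $\hat m_l$ is unbiased. Call a random vector \emph{good} if its mean has norm at most $C$ and its covariance is at most $CI/n$. By the fourth-moment bounds, $\hat c_z$ and $\hat c_w$ are good. For a fold mean $\hat\Omega$ and fixed vectors, $\Var(x^\top\hat\Omega y)\le C|x|^2|y|^2/N$. If $y$ is good and independent of $\hat\Omega$, then $\E|y|^2\le C(1+p/n)$. For a unit vector $x$ it follows that
\[
\Var(x^\top\hat\Omega y)\le\frac Cn+\frac{C(1+p/n)}N\le\frac Cn,
\]
because $N\ge\max(n,p)$. So multiplication by $\hat\Omega$ preserves goodness, and so does multiplication by $\hat\Omega^\top$. The inner product of two independent good vectors has variance at most $C(1/n+p/n^2)$. Hence $\hat m_l-m_l=O_P(a_n)$ with $a_n=n^{-1/2}+\sqrt p/n$.

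\emph{Stability of the fit.} The true weights and nodes are feasible in step 3, so $\sum_i\hat w_i\hat x_i^{\,l}-m_l=O_P(a_n)$ for $l\le2k-1$. The polynomial
\[
\frac1x\Big(1-\prod_{i\le k}(1-x/x_i)(1-x/\hat x_i)\Big)
\]
has degree $2k-1$ and bounded coefficients, and it equals $1/x$ at every $x_i$ and $\hat x_i$. Combining the moment errors with its coefficients gives $\sum_i\hat w_i/\hat x_i-\sum_iw_i/x_i=O_P(a_n)$. The same holds for $\kappa_A^\top\kappa_A$. After the clipping in step 4, $\hat\tau-\tau=O_P(\min\{1,a_n\})$.
\end{proof}

\begin{proof}[Lower bounds in (a) and (b)]
Let $A$ be a fair binary variable independent of $L$, and let $Y=\tau A+N(0,1)$. Comparing $\tau=0$ with $\tau=n^{-1/2}$ gives the bound $n^{-1/2}$. This settles (a). It also settles (b) when $\nu_z\nu_w=0$, since then $n\ge cp$. It remains to prove the bound $\min\{1,\sqrt m/n\}$ when $\nu_z,\nu_w>0$ and $\Delta_k<1$.

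\emph{Reduction to one factor.} Let $\xi_j$ and $\zeta_j$ each equal $\sqrt{\rho_j}L_j$ plus independent noise, and let the labels depend only on $L_k$. Place $\xi_j,\zeta_j$ for $j<k$ in the first $k-1$ coordinates of the records. These coordinates have a known law and are independent of everything else, so we drop them. On the other coordinates use \eqref{eq:prior} for the single factor $L=L_k$. The limits $\nu_z,\nu_w$ are unchanged, and now $r=0$.

\emph{Two cores.} Fix a small $\kappa\in(0,1/2]$. For an angle $\varphi$ put $f_\varphi=(\sin\varphi,\cos\varphi)$. Let $R\sim N(0,I_2)$ be jointly Gaussian with $L$, with $\Cov(R,L)=\kappa f_\varphi$. We compare $\varphi=0$ with $\varphi=\varphi_1\in(0,\pi/4]$. In both cases set
\[
A=1\{R_1>0\},\qquad Y=R_2-bR_1,\qquad b=-\frac{\kappa^2\sin\varphi_1\cos\varphi_1}{1-\kappa^2\sin^2\varphi_1} .
\]
At $\varphi=\varphi_1$, the outcome is independent of $R_1$ given $L$, so the core is linear with $\tau=0$. At $\varphi=0$, the variable $R_1$ is independent of $(L,R_2)$, so the core is linear with $\tau=-2b\sqrt{2/\pi}$. The moment conditions hold for $B\ge8$, and the two effects differ by at least $c\varphi_1$. We allow the estimator to see $R$ itself.

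\emph{Fisher information for the angle.} Fix a pool that satisfies Lemma~\ref{lem:key} with $\eta=1/4$, and work conditionally on it. Let $\mathcal Z$ denote the analysis records and $\mathbf R$ the $n\times2$ matrix of values of $R$. Put $h=\mathbf Rf_\varphi$. The joint law of $(h,\mathcal Z)$ does not depend on $\varphi$, and $\mathbf R\,\partial_\varphi f_\varphi$ is standard Gaussian and independent of $(h,\mathcal Z)$. Let $\lambda(\cdot\mid\mathcal Z)$ be the density of $h$ given $\mathcal Z$, relative to $N(0,I_n)$. The likelihood is $\lambda(\mathbf Rf_\varphi\mid\mathcal Z)$, so the Fisher information at every $\varphi$ is $J=\E|\nabla\log\lambda(h\mid\mathcal Z)|^2$.

Represent $h=(h^++h')/\sqrt2$, where $h^+_i$ is a standard Gaussian variable with correlation $\sqrt2\kappa$ with $L_i$, and $h'$ is independent standard Gaussian noise. Differentiating the Gaussian convolution gives
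\[
\nabla\log\lambda(h\mid\mathcal Z)=\sqrt2\,\big(\E[h^+\mid h,\mathcal Z]-\E[h^+\mid h]\big).
\]
Given $h$, the vector $h^+$ is Gaussian with covariance $I/2$. For any other law, the squared shift of the mean is at most its divergence $\KL$ from this Gaussian. Therefore
\[
J\le2\MI(h^+;\mathcal Z\mid h)\le2\MI(h^+;\mathcal Z)\le2\KL\big(\mathrm{law}(h^+,\mathcal Z)\,\big\|\,N(0,I)\big).
\]

Given $\theta$, one unit $(h_i^+,Z_i,W_i)$ has covariance $I+M$, with $M$ as in Lemma~\ref{lem:gauss}, $M_0=0$ and $X=\diag(U,V)$. The matrix $\Sigma_k$ is positive definite with trace below $2$ in the limit, so $\lVert M\rVert\le1-c$ once $\kappa$ is small. A divergence $\KL$ is at most the logarithm of the second moment of the likelihood ratio. Lemmas~\ref{lem:gauss} and~\ref{lem:key} now give
\[
J\le2\log\E[e^{Cns}\mid\pool]\le C(1+n^2/m),
\]
where we used $Cns\le cms^2+C^2n^2/(4cm)$.

The total variation between the two conditional laws is at most $\varphi_1\sqrt J/2$. Take $\varphi_1=c\min\{1,\sqrt m/n\}$ with $c$ small. The pool has the same law under both cores, so the unconditional total variation is at most $1/2$. Le Cam's two-point argument completes the proof.
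\end{proof}

\begin{proof}[Proof of (c)]
A constant estimator attains rate $1$. For the lower bound assume $m+n\le p-k$; the other case is symmetric. For $u\in(\rho_1,1)$, let $\zeta_j=uL_j+\text{noise}$ and $\xi_j=(\rho_j/u)L_j+\text{noise}$. Let $A,Y$ be uncorrelated standard Gaussians, jointly Gaussian with $L$, each having covariance $\kappa/u$ with $L_1$ and $0$ with the other factors, where $\kappa=\rho_1/2$. These cores are linear. The law of $(\zeta,A,Y)$ is free of $u$, whereas $\tau=-\kappa^2/(u^2-\kappa^2)$.

Fix $S_w$, and let $Z=(g_z,\ F^\top g_z+\epsilon\xi)$ with $F$ a standard Gaussian $(p-k)\times k$ matrix. This is a valid style for every $\epsilon>0$. Stack all $m+n$ units. Given everything except $F$, the last $k$ columns of the record matrix are independent Gaussians with means $\epsilon\Xi$ and covariance $\mathbf g\mathbf g^\top$. This covariance is almost surely nonsingular, because $m+n\le p-k$. By dominated convergence, as $\epsilon\to0$ the law of all the data converges in total variation to a limit that is free of $u$. Two fixed values of $u$ and a small enough $\epsilon$ give the bound.
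\end{proof}

\subsection{Theorem 2. Failure of label-free compression}

\begin{proof}
Use the one-factor reduction and the two cores above, with $\varphi_1=\pi/4$, and reveal $R$ and the dropped coordinates. The proxies are then functions of the revealed coordinates and of $(O_z^\top Z,O_w^\top W)$, where $O_z,O_w$ have at most $d$ orthonormal columns. These matrices depend only on the pool and on independent randomness.

Given $\theta$ and these matrices, the vector $(O_z^\top Z,O_w^\top W,R)$ is Gaussian with covariance $I+M\succeq cI$, and
\[
\lVert M\rVert_F^2\le C\big(|O_z^\top U|^2+|O_w^\top V|^2\big).
\]
Its divergence $\KL$ from $N(0,I)$ is at most $C\lVert M\rVert_F^2$. Since $r=0$, Lemma~\ref{lem:key} applies to every direction, so the posterior mean of this bound is $O_P(d/m)$. By convexity, the $n$ units given the pool have divergence $O_P(nd/m)=o_P(1)$ from the standard Gaussian law. This holds under both cores, so the total variation between the two experiments tends to $0$. The two effects differ by a constant.
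\end{proof}

\subsection{Theorem 3. Efficiency among all estimators}

For $n\gg\sqrt m$ the discarded coordinates are no longer close to pure noise, and Lemma~\ref{lem:disc} does not apply to the whole sample. The next lemma reduces the information in the whole sample to a question about a single unit.

\begin{slemma}[From one unit to the sample]\label{lem:one}
Given $(\theta,\pool)$, let the pairs $(O_i,\dot\ell_i)$ be independent and identically distributed, with $\dot\ell_i$ real, centered and square integrable. Let $\mathcal D_l=\sigma(\pool,O_1,\dots,O_l)$, and put
\[
F_l=\E\Big[\sum_{i\le l}\dot\ell_i\,\Big|\,\mathcal D_l\Big],\qquad J_l=\E F_l^2,\qquad I_l=\E\big(\E[\dot\ell_1\mid\mathcal D_l]\big)^2 .
\]
Then $J_n\le I_{n'}\big(\frac1{n+1}-\frac1{n'+1}\big)^{-1}$ for every $n'>n$.
\end{slemma}

\begin{proof}
Since $\E[\dot\ell_l\mid\mathcal D_{l-1}]=0$, the sequence $F_l$ is a martingale, and $\E(F_l-F_{l-1})^2=J_l-J_{l-1}$. By exchangeability and the Cauchy--Schwarz inequality,
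\[
J_l=l\,\E[\dot\ell_lF_l]=l\,\E[\dot\ell_l(F_l-F_{l-1})]\le l\sqrt{I_l\,(J_l-J_{l-1})} .
\]
Both $I_l$ and $J_l$ are nondecreasing. Assume $J_n>0$. Then for $n<l\le n'$,
\[
\frac1{J_{l-1}}-\frac1{J_l}\ge\frac{J_l-J_{l-1}}{J_l^2}\ge\frac1{l^2I_{n'}}\ge\frac1{I_{n'}}\Big(\frac1l-\frac1{l+1}\Big).
\]
Summing over $l$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
(a) By Lemma~\ref{lem:kept}, given the pool, the signed proxies and $(\xi,\zeta)$ of the $n$ units have divergence $\KL=O_P(n/m)$ from their ideal law. In both experiments the labels are generated from $(\xi,\zeta)$ by the same kernel.

(b) Give the style the prior \eqref{eq:prior}. For $t$ near $0$, a single buffer $T$ serves all the cores $\mu_t$. Given $L$, the vector $T$ is a nondegenerate Gaussian with continuously differentiable parameters, independent of the labels. So the root density of $(T,L,A,Y)$ is continuously differentiable in $L^2$. Let $\dot\ell_t$ be its score.

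The observed data arise from $(T_i,L_i,A_i,Y_i)_{i\le n}$ through a kernel that is free of $t$. By (R4), their Fisher information is the quantity $J_n(t)$ of Lemma~\ref{lem:one}, with $O_i=(Z_i,W_i,A_i,Y_i)$. Choose $n'$ with $n\ll n'\ll m$. We show that
\begin{equation}\label{eq:In}
\sup_{|t|\le h/\sqrt n}I_{n'}(t)\le I^\circ+o(1).
\end{equation}

\emph{The other units do not locate the missed directions.} Let $\mathcal G$ be generated by the pool and $(Z_i,W_i,T_i)_{2\le i\le n'}$, whose law is free of $t$. Draw $\theta,\theta'$ independently given $\mathcal G$. Fix a pool that satisfies Lemma~\ref{lem:key}. Given $\theta$, each $(Z_i,W_i,T_i)$ has bounded divergence $\KL$ from $N(0,I)$. Conditionally on this pool, therefore,
\[
\MI(\theta;\theta')\le\MI(\theta;\mathcal G)\le Cn' .
\]
Both marginals of $(\theta,\theta')$ equal the posterior given the pool. The entropy inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$, with $Q$ the product of these marginals, gives
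\[
cm\,\E[s^2\mid\pool]\le Cn'+\log2 .
\]
As $\eta$ in Lemma~\ref{lem:key} is arbitrary, $s\to0$ in probability. Since $s\le1$, condition \eqref{eq:hyp} holds for a single fresh unit, and Lemma~\ref{lem:disc} applies to unit $1$.

\emph{The score of one unit.} Let $\mathcal H$ be generated by $\mathcal G$, $\sigma$ and $O_1$. The labels of the other units are generated from their buffers by independent noise, so $I_{n'}(t)\le\E_t(\E_t[\dot\ell_t\mid\mathcal H])^2$, where $\dot\ell_t$ is evaluated at unit $1$.

Fix $\epsilon>0$ and a bounded function $b(T,L,A,Y)$ with $\E_0(\dot\ell_0-b)^2\le\epsilon^2$. Continuous differentiability in $L^2$ gives $\E_t(\dot\ell_t-b)^2\le\epsilon^2+o(1)$ as $t\to0$. Next,
\[
\E_t\big(\E_t[b\mid\mathcal H]\big)^2=\sup_f\E_t[2bf-f^2],
\]
where $f$ ranges over $\mathcal H$-measurable functions bounded by $\sup|b|$. The right side is Lipschitz in the joint law with respect to total variation.

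By Lemma~\ref{lem:disc}, together with $\omega^{(m)}\to\omega$ and $t\to0$, that joint law is within $o(1)$ of the following one. The signed proxies and $(T,L,A,Y)$ of unit $1$ follow the ideal experiment at $t=0$, independently of $(\mathcal G,\sigma,D_1)$. Hence
\[
\E_t\big(\E_t[b\mid\mathcal H]\big)^2\le\E_0\big(\E_0[b\mid Z^\circ,W^\circ,A,Y]\big)^2+o(1).
\]
By (R4), $I^\circ=\E_0(\E_0[\dot\ell_0\mid Z^\circ,W^\circ,A,Y])^2$. The triangle inequality gives $\sqrt{I_{n'}(t)}\le\sqrt{I^\circ}+2\epsilon+o(1)$, uniformly over $|t|\le h/\sqrt n$. This proves \eqref{eq:In}.

\emph{Conclusion.} Lemma~\ref{lem:one} now gives $J_n(t)\le n(I^\circ+o(1))$, uniformly over $|t|\le h/\sqrt n$. Apply the van Trees inequality with the squared-cosine prior on that interval, whose Fisher information is $\pi^2n/h^2$. The supremum over $t$ and $S$ is at least the resulting Bayes risk.
\end{proof}

\subsection{Theorem 4. One label-free fit for every analysis}

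\begin{proof}
Work under \eqref{eq:prior}, and let $\mathcal G$ be generated by the pool. By Lemma~\ref{lem:key} and $n=o(\sqrt m)$, condition \eqref{eq:hyp} holds.

Reversing $(u_j,v_j)$ preserves the prior and the likelihood of the pool, and it reverses $\sigma_j$ only. So $\sigma$ is uniform and independent of the pool. By Lemma~\ref{lem:disc}, the joint law of the three objects
\[
\pool,\qquad (\Zt_i,\Wt_i,T_i)_{i\le n},\qquad (D_i)_{i\le n}
\]
is within $o(1)$ in total variation of a product law. In that product the first two objects keep their true marginals and the third is standard Gaussian. Generating the labels from the $T_i$ cannot increase this distance. The same statement therefore holds with $(A_i,Y_i)$ in place of $T_i$, uniformly over the cores in the theorem.

Define $\tilde\phi$ as follows. Draw an artificial pool from the prior predictive law, and compute its canonical directions and its matrix $\Gamma$. For each analysis unit, draw a standard Gaussian $D_i$. Form the unique pair of records that, relative to the artificial pool, has the observed proxies $(\Zt_i,\Wt_i)$ and the discarded coordinates $D_i$. Apply $\phi$ to the artificial pool, these records and the observed labels.

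The law of the observed proxies and labels is the same for every style, so it equals their law under the prior. Hence, for every $S$, the input that $\tilde\phi$ passes to $\phi$ is within $o(1)$ in total variation of the raw data under the prior. The loss lies in $[0,1]$, and so
\[
\mathcal R(\tilde\phi;S,\mu)\le\E_{S'\sim\text{prior}}\,\mathcal R(\phi;S',\mu)+o(1)\le\sup_{S'}\mathcal R(\phi;S',\mu)+o(1).\qedhere
\]
\end{proof}

\end{document}
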